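# Sharpness of the Kallianpur–Selukar sieve rates for a diffusion started at zero

Claude

*Autonomous unpublished manuscript*

Kallianpur and Selukar obtained a large deviation inequality and convergence rates for a sieve estimator of the drift in $dx_t=\theta_tx_t\,dt+dW_t$, based on $n$ independent paths with a nondegenerate initial value. We take the initial value to be zero and use the trigonometric sieve of dimension $[n^\varepsilon]$. We show that their exponents then remain valid in the unweighted norms, and that on their smoothness classes $\Theta_\varepsilon$ none of them can be improved. For $\varepsilon\le 1/2$ the exact $L^2$ rate on $\Theta_\varepsilon$ is $n^{1/2-\varepsilon}\sqrt{\log n}$.

The obstruction is exhibited by explicit drifts. For $\theta_t=(1-t)^{-1/4}$ and initial value zero, the $L^2$ error of the trigonometric sieve estimator tends to infinity in probability for every nonrandom sequence of dimensions tending to infinity. Another estimator with values in the same trigonometric spaces is consistent.

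Key words: sieve estimation, linear diffusion, large deviations, inconsistency.

AMS subject classification: Primary 62G05; Secondary 62M05, 60F10.

## I. Introduction

The first application in Kallianpur & Selukar (1989), called KS below, concerns the model

$$dx_t=\theta_tx_t\,dt+dW_t,\qquad x_0\sim N(0,\sigma_0^2),\qquad 0\le t\le1, \tag{1.1}$$

where $x_0$ is independent of $W$ and $\theta\in L^2[0,1]$ is unknown. One observes $n$ independent paths. Fix a complete orthonormal system (CONS) $(f_j)$. Let $L_k$ be the span of $f_1,\dots,f_k$ and let $P_k$ be the projection on $L_k$. The estimator $\hat\theta$ of KS maximizes the likelihood over $\{p\in L_k:\|p\|\le k^q\}$, where $q>0$. The estimator $\tilde\theta$ of Nguyen & Pham (1982) maximizes it over all of $L_k$.

KS take $k=[n^\varepsilon]$ with $\varepsilon<1/2$, and work on the class

$$\Theta_\varepsilon=\{\theta\in L^2:\ n^{1-\varepsilon}\|\theta-P_{[n^\varepsilon]}\theta\|^2\to0\}.$$

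They assume $\sigma_0>0$. As $q\to0$, their arguments give three exponents:

* the bound $\exp(-Ch^2n^b)$ for an error exceeding $hn^{-\beta}$, with $b<1-2\beta-\varepsilon$;
* the $L^2$ rate $n^\beta$, with $\beta<1/2-\varepsilon$;
* for the trigonometric system, the uniform rate $n^\beta$, with $\beta<(1-3\varepsilon)/2$.

They regard the assumption $\sigma_0>0$ as largely a convenience. When $x_0=0$, they point out, consistency is obtained in the norm weighted by $Ex_t^2$.

These exponents look like artifacts of the proof, and for a fixed $\sigma_0>0$ the large deviation exponent can indeed be improved (Corollary 2.1). We show that for $x_0=0$ and the trigonometric system all three are exactly right on $\Theta_\varepsilon$, in the unweighted norms. So is the threshold $\varepsilon=1/2$.

The reason is that a trigonometric polynomial identifies $t=0$ with $t=1$. The data carry much information just before $t=1$ and almost none just after $t=0$. The likelihood therefore improves the fit on one side of this point at the price of a large oscillation on the other side. We construct test functions which measure this effect. They show that the approximation error can be multiplied by $\sqrt{k/\log k}$, and that up to logarithms this already happens for a power singularity at $t=1$.

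The article is arranged as follows. Section II gives the exact large deviation exponent for an arbitrary CONS and any $\sigma_0\ge0$. Section III contains the main results, a comparison with earlier work, and the proofs. Section IV gives an estimator which avoids the loss in rate. The Poisson example of KS is not treated.

## II. The exact large deviation exponent

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^2$, $L^1$ and $L^\infty$ on $[0,1]$. The letters $c,C$ denote positive constants independent of $n$ and $k$. Put

$$w(t)=w_\theta(t)=Ex_t^2=\sigma_0^2e^{2\int_0^t\theta}+\int_0^te^{2\int_s^t\theta}\,ds .$$

This formula shows that

$$e^{-2\|u\|_1}\le w_{\theta+u}/w_\theta\le e^{2\|u\|_1},\qquad c(\sigma_0^2+t)\le w(t)\le C(\sigma_0^2+t). \tag{2.1}$$

Let $x^i$ be the observed paths and $W^i$ their driving processes. Define

$$V(t)=\frac1n\sum_i(x^i_t)^2,\qquad M(p)=\frac1n\sum_i\int_0^1p_tx^i_t\,dW^i_t .$$

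The inner products with weights $w$ and $V$ are denoted by $\langle\cdot,\cdot\rangle_\theta$ and $\langle\cdot,\cdot\rangle_V$. We also put $\theta^\perp=\theta-P_k\theta$ and

$$\lambda_k=\min\{\|p\|_\theta^2:\ p\in L_k,\ \|p\|=1\}.$$

The laws for different drifts are equivalent (Liptser & Shiryayev (1977), Theorem 7.19). The loglikelihood at $p$ is $n\{\langle\theta,p\rangle_V+M(p)-\frac12\|p\|_V^2\}$. Hence $\tilde\theta\in L_k$ is determined by

$$\langle\tilde\theta-\theta,p\rangle_V=M(p)\qquad(p\in L_k). \tag{2.2}$$

By strict concavity,

$$\text{either }\ \hat\theta=\tilde\theta,\quad\text{or }\ \|\tilde\theta\|>k^q=\|\hat\theta\|. \tag{2.3}$$

**Theorem 2.1** *Let $\sigma_0\ge0$ and $k=k_n\to\infty$. Let $h_n>0$ be bounded, and put $r_n=h_n\sqrt{\lambda_k}$. Assume that*

$$r_n\to0,\qquad nr_n^2/k\to\infty,\qquad \|\theta^\perp\|=o(r_n).$$

*i) We have $\log P_\theta\{\|\hat\theta-\theta\|>h_n\}\sim-nr_n^2/2$. The same holds with $P_k\theta$ in place of $\theta$ inside the norm.*

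*ii) Let $T_n$ be any estimators such that*

$$P_{\theta+u_n}\{\|T_n-\theta-u_n\|>\eta h_n\}\to0$$

*for every $\eta>0$ and all $u_n\in L_k$ with $\|u_n\|\le2h_n$. Then*

$$\log P_\theta\{\|T_n-\theta\|>h_n\}\ge-(1+o(1))\,nr_n^2/2 .$$

**Corollary 2.1** *Let $\sigma_0>0$, $0<\varepsilon<1$, $k=[n^\varepsilon]$ and $\theta\in\Theta_\varepsilon$. For $0<\beta<(1-\varepsilon)/2$ and $h>0$,*

$$\log P_\theta\{n^\beta\|\hat\theta-\theta\|>h\}\sim-\tfrac12(\min w)\,h^2n^{1-2\beta}.$$

**Proofs:** The corollary follows from the theorem, because $\bigcup L_k$ is dense and so $\lambda_k\downarrow\min w$. For the theorem we need one lemma. Define $\zeta\in L_k$ by $\langle\zeta,p\rangle_\theta=M(p)$ for $p\in L_k$.

**Lemma 2.1** *For $0<\delta\le1/2$ there is an event $E_\delta$ with $P_\theta(E_\delta^c)\le2\cdot9^{k+1}e^{-n\delta^2/32}$ such that, for $z>0$,*

$$P_\theta\{E_\delta,\ (1-\delta)\|\zeta\|_\theta>z\}\le(3/\delta)^k\exp\Big(-\frac{nz^2}{2+2\delta}\Big), \tag{2.4}$$

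*and on $E_\delta$*

$$\|\tilde\theta-P_k\theta-\zeta\|_\theta\le3\|\theta^\perp\|_\theta+2\delta\|\zeta\|_\theta . \tag{2.5}$$

**Proof** Let $E_\delta$ be the event that $|\,\|p\|_V^2-\|p\|_\theta^2|\le\delta\|p\|_\theta^2$ for all $p\in L_k+\mathbb R\theta$.

If $\|p\|_\theta=1$, the Karhunen–Loève expansion gives $\int p^2x^2=\sum a_jZ_j^2$. Here the $Z_j$ are independent standard normal variables, $a_j\ge0$ and $\sum a_j=1$. Hence $E\exp\{s(\int p^2x^2-1)\}\le e^{2s^2}$ for $|s|\le1/4$, and

$$P\{|\,\|p\|_V^2-1|>\delta/2\}\le2e^{-n\delta^2/32}.$$

The norm of a quadratic form is at most twice its maximal modulus on a $1/4$-net of the unit sphere. Such a net exists with at most $9^{k+1}$ points. This bounds $P(E_\delta^c)$.

Next, $(1-\delta)\|\zeta\|_\theta$ is at most the maximum of $M(p)$ over a $\delta$-net of the $\|\cdot\|_\theta$-unit sphere of $L_k$, with at most $(3/\delta)^k$ points. Each $M(p)$ is the final value of a continuous martingale with quadratic variation $\|p\|_V^2/n$. On $E_\delta$ this is at most $(1+\delta)/n$. The exponential martingale inequality gives (2.4).

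Finally put $p=\tilde\theta-P_k\theta-\zeta$. By (2.2),

$$\|p\|_V^2=\langle\theta^\perp,p\rangle_V+\langle\zeta,p\rangle_\theta-\langle\zeta,p\rangle_V .$$

On $E_\delta$ this gives $(1-\delta)\|p\|_\theta\le(1+\delta)\|\theta^\perp\|_\theta+\delta\|\zeta\|_\theta$, which implies (2.5). ∎

**Proof of Theorem 2.1** By (2.3), the events in (i) are the same for $\hat\theta$ and $\tilde\theta$ when $n$ is large. Also $\|\theta^\perp\|=o(h_n)$, so it suffices to center at $\theta$.

On $E_\delta$, (2.5) shows that $\|\tilde\theta-\theta\|>h_n$ implies $(1+2\delta)\|\zeta\|_\theta>(1-o(1))r_n$. Since $k=o(nr_n^2)$ and $r_n\to0$, the factor $(3/\delta)^k$ and the probability of $E_\delta^c$ are negligible. We apply (2.4) and let $\delta\downarrow0$. This gives the upper bound in (i).

For (ii), let $p\in L_k$ attain $\lambda_k$. Fix $0<\eta<1$ and put $u_n=(1+\eta)h_np$. Then $\|u_n\|\le C$ and $\|u_n\|_\theta\to0$. For each $d>0$, (2.1) gives

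$$\|u_n\|_1\le C\sqrt d+C\|u_n\|_\theta/\sqrt d .$$

Thus $\|u_n\|_1\to0$, and $w_{\theta+u_n}/w_\theta\to1$ uniformly. The Kullback–Leibler divergence of $P_{\theta+u_n}$ from $P_\theta$ is therefore

$$K_n=\tfrac n2\|u_n\|^2_{\theta+u_n}\sim(1+\eta)^2nr_n^2/2 .$$

The event $A=\{\|T_n-\theta\|>h_n\}$ satisfies $P_{\theta+u_n}(A)\to1$. The inequality $K_n\ge P_{\theta+u_n}(A)\log(1/P_\theta(A))-\log2$ proves (ii) on letting $\eta\downarrow0$.

It remains to check that $\hat\theta$ satisfies the hypothesis of (ii). Replacing $\theta$ by $\theta+u_n$ leaves $\theta^\perp$ unchanged. By (2.1), it changes $w$ and $\lambda_k$ by bounded factors. So Lemma 2.1 applies at $\theta+u_n$, with $\delta=1/2$ and $z=c\eta r_n$, and gives what is required. ∎

## III. Drift estimation with zero initial value

From now on $x_0=0$, so that $ct\le w(t)\le Ct$. The CONS is

$$f_1=1,\qquad f_{2j}=\sqrt2\cos2\pi jt,\qquad f_{2j+1}=\sqrt2\sin2\pi jt .$$

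(Formula (3.9) of KS omits $\sin2\pi t$, evidently by a misprint.) The number $q>0$ is arbitrary. In the first three theorems $k=[n^\varepsilon]$.

**Theorem 3.1** *Let $0<\varepsilon\le1/2$, $\theta\in\Theta_\varepsilon$, $0\le\beta\le1/2-\varepsilon$ and $h>0$. Put $b=1-2\beta-\varepsilon$. For large $n$,*

$$\exp(-Ch^2n^b\log n)\le P_\theta\{n^\beta\|\hat\theta-P_k\theta\|>h\}\le\exp(-ch^2n^b\log n).$$

*The lower bound also holds for $P_\theta\{n^\beta\|T_n-\theta\|>h\}$ whenever $T_n$ satisfies the hypothesis of Theorem 2.1(ii) with $h_n=hn^{-\beta}$.*

**Theorem 3.2** *Let $0<\varepsilon\le1/2$ and $v_n>0$. Then $v_n\|\hat\theta-\theta\|\to0$ a.s. for every $\theta\in\Theta_\varepsilon$ if and only if*

$$v_n=O\big(n^{1/2-\varepsilon}\sqrt{\log n}\big).$$

*If $1/2<\varepsilon<1$, there is $\theta\in\Theta_\varepsilon$ for which $\|\hat\theta-\theta\|\to\infty$ in probability.*

**Theorem 3.3** *Let $0<\varepsilon<1/2$ and $\beta\ge0$. Then $n^\beta\|\hat\theta-\theta\|_\infty\to0$ a.s. for every $\theta\in\Theta_\varepsilon$ if and only if $\beta\le(1-3\varepsilon)/2$.*

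The next result shows that a different choice of dimension does not remove the difficulty. For a noninteger $\nu>-1/2$ put

$$\vartheta_\nu(t)=(1-t)^\nu\chi(t).$$

If $\nu<0$ we take $\chi\equiv1$. If $\nu>0$ we take a smooth $\chi$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,1]$. Splitting the Fourier integral at $1-t=1/|j|$ and integrating by parts shows that the $j$-th Fourier coefficient is $O(|j|^{-\nu-1})$. Hence

$$\|\vartheta_\nu-P_k\vartheta_\nu\|\le Ck^{-\nu-1/2},\qquad\text{and}\qquad\vartheta_\nu\in\Theta_\varepsilon\ \text{ if }\ \nu>\frac1{2\varepsilon}-1 . \tag{3.1}$$

We write $U_n\succeq a_n$ when $a_n/U_n$ is bounded in probability.

**Theorem 3.4** *Let $\theta=\vartheta_\nu$, and let $k=k_n\to\infty$ be any nonrandom sequence. Then*

$$\|\tilde\theta-\theta\|\succeq\frac{k^{-\nu}}{(\log k)^{\nu+5/2}}+\Big(\frac k{n\log k}\Big)^{1/2},\qquad \|\tilde\theta-\theta\|_\infty\succeq\frac{k^{1/2-\nu}}{(\log k)^{\nu+3}}+\frac k{\sqrt n\,\log k}.$$

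*The same bounds hold for $\hat\theta$ when each right side is replaced by its minimum with $k^q$. For $0\le\alpha<1$,*

$$\int_0^1t^\alpha(\tilde\theta-\theta)^2dt\succeq k^{-2\nu-\alpha}(\log k)^{-C}.$$

**Corollary 3.1** *For $\theta=\vartheta_\nu$ and every nonrandom $k_n\to\infty$, the following limits hold in probability.*

*i) If $\nu<0$, then $\|\hat\theta-\theta\|\to\infty$. Also $\int t^\alpha(\tilde\theta-\theta)^2dt\to\infty$ for $0\le\alpha<-2\nu$.*

*ii) If $0<\nu<1/2$, then $\|\hat\theta-\theta\|_\infty\to\infty$, although $\theta$ is periodic and Hölder continuous.*

*iii) If $\nu>0$, then $n^\beta\|\hat\theta-\theta\|\to\infty$ for every $\beta>\nu/(2\nu+1)$.*

**Comparison of results:** Theorems 3.1–3.3 reproduce the three exponents of KS without assuming $\sigma_0>0$, and supply their converses.

Theorem 3.1 also limits what can be proved under the assumptions of KS. For fixed $n$, write $x_0=\sigma_0Z$. The solution of (2.2) converges a.s., as $\sigma_0\downarrow0$, to the solution for $x_0=0$. By (2.3) and Fatou's lemma, their inequality therefore cannot hold with $b>1-2\beta-\varepsilon$ if its constant and its threshold on $n$ are to be independent of $\sigma_0\in(0,1]$.

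Our sharpness assertions concern $\Theta_\varepsilon$. We do not determine the best rates on the smaller Hölder classes in Theorems 3.3 and 3.4 of KS.

For $x_0=0$, the consistency result of Nguyen & Pham (1982), as quoted by KS, uses a weight comparable to $t$. Corollary 3.1(i) shows that this weight cannot be replaced by $t^\alpha$ for any $\alpha<1$.

Later general theories, such as Wong & Shen (1995) and Birgé & Massart (1998), control sieve estimators in a metric adapted to the likelihood or contrast. The risk bounds of Comte & Genon-Catalot (2020), for an autonomous drift observed along independent paths, are likewise in weighted norms. Such bounds do not detect the present effect. We know of no earlier examples or matching lower bounds of the kind above for this estimator.

Several ingredients are classical. The proof of Theorem 2.1(ii) is the argument of Bahadur (1960). Orthogonal expansions are well known to diverge in suitable norms other than their own; see Muckenhoupt (1969). The logarithmic variable in Lemma 3.1 is the one used by Koppelman & Pincus (1959) to diagonalize the finite Hilbert transform.

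For $\theta=0$ and odd $k$, the number $2\pi\lambda_k$ equals $\pi$ minus the norm of the $k\times k$ skew Hilbert matrix. Montgomery's upper bound of order $(\log k)/k$ for this quantity is discussed by Preissmann & Lévêque (2013). We prove the order of $\lambda_k$ in Lemma 3.3 for completeness, and claim no priority for it. An eigenvalue estimate alone gives no lower bound for the bias. That comes from Lemmas 3.1, 3.2 and 3.4.

**Proofs:** Define $\gamma$ and $\rho$ by

$$\gamma e^{\pi\gamma}=k,\qquad\rho=e^{-\pi\gamma/2}.$$

Thus $\gamma\sim(\log k)/\pi$ and $\rho^2=\gamma/k$. Throughout, $k$ is large.

The first lemma constructs a polynomial in $L_k$ whose product with $V$ is nearly orthogonal to $L_k$.

**Lemma 3.1** *There are real functions $u_k\in L_k$ and $g_k\perp L_k$, independent of $\theta$ and $n$, such that for every $\theta\in L^2$*

$$\|g_k\|\le C,\qquad\|P_{4k}g_k\|\ge c,\qquad\|u_k\|\ge c/\rho,\qquad\|u_k\|_\theta\le C. \tag{3.2}$$

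*Moreover, $R=Vu_k-V(1)g_k$ satisfies*

$$E\|R\|^2\le C\rho^2,\qquad E\|R\|_1\le C\rho^2,\qquad E\int_0^1t^{-\alpha}R^2dt\le C\gamma\rho^{2-2\alpha}\quad(0\le\alpha<1). \tag{3.3}$$

**Proof** *Step 1: functions on the line.* On $\mathbb C\setminus[-i,i]$ define, with the principal logarithm,

$$\tau(z)=\frac1{2i}\log\frac{z+i}{z-i},\qquad G(z)=\tau(z)^2\exp\{\tau(z)^2-\gamma\tau(z)\}.$$

For $z>0$ we have $\tau(z)=\arctan(1/z)$. Since $|\mathrm{Re}\,\tau|\le\pi/2$, the function $G$ is bounded. It tends to zero at $\pm i$ and is $O(|z|^{-2})$ at infinity.

Put $s(\omega)=\frac12\log|(\omega+1)/(\omega-1)|$. The boundary values of $\tau$ at $i\omega$, from the right and from the left, are both $-is$ if $|\omega|>1$. They are $\pi/2-is$ and $-\pi/2-is$ if $|\omega|<1$. The corresponding boundary values of $G$ are therefore

$$A+\rho B_+\qquad\text{and}\qquad A+\rho^{-1}B_-,$$

where

$$A=-s^2e^{-s^2+i\gamma s}\,1_{|\omega|>1},\qquad B_\pm=(\pm\tfrac\pi2-is)^2e^{(\pm\pi/2-is)^2+i\gamma s}\,1_{|\omega|<1}.$$

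The moduli of $A$ and $B_\pm$ do not depend on $\gamma$. Near $\omega=\pm1$, each derivative of $s$ grows at most like $e^{C|s|}$, and this is dominated by the factor $e^{-s^2}$. So $A$ and $B_\pm$ are smooth on $\mathbb R$ and vanish at $\pm1$. Their $m$-th derivatives have $L^1(\mathbb R)$ and $L^2(\mathbb R)$ norms at most $C_m\gamma^m$.

Let $a(y)=(2\pi)^{-1}\int A(\omega)e^{iy\omega}d\omega$, and define $b_\pm$ in the same way from $B_\pm$. These functions are real, because $G(\bar z)=\overline{G(z)}$. For $f=a,b_+,b_-$ and every $m$, the derivative bounds give

$$\|(1+|y|/\gamma)^mf\|_{L^2(\mathbb R)}+\|(1+|y|/\gamma)^mf\|_{L^\infty(\mathbb R)}\le C_m. \tag{3.4}$$

Put

$$\phi_+=a+\rho b_+,\qquad\phi_-=a+\rho^{-1}b_- .$$

We close the contour in the right half-plane for $\phi_+$ and in the left half-plane for $\phi_-$. This shows that $\phi_+(y)=0$ for $y\le0$ and $\phi_-(y)=0$ for $y\ge0$. Cauchy's formula also gives

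$$\int_0^\infty\phi_+(y)e^{-zy}dy=G(z)\qquad(z>0). \tag{3.5}$$

*Step 2: periodization.* For $f$ on $\mathbb R$ define

$$f^\circ(t)=\sqrt{\pi k}\sum_{l\in\mathbb Z}f(\pi k(l-t)),\qquad N(f)=\|(1+|y|/\gamma)f\|_{L^2(\mathbb R)}.$$

The Cauchy–Schwarz inequality, applied to the sum and to $\int|f|$ respectively, gives

$$\|f^\circ\|\le CN(f),\qquad\|f^\circ\|_1\le C\rho N(f). \tag{3.6}$$

The integral $\int_0^1f^\circ e^{2\pi ijt}dt$ equals $(\pi k)^{-1/2}$ times the Fourier transform of $f$ at $2j/k$. Hence $b_\pm^\circ$ contain only frequencies $|j|<k/2$, and $a^\circ$ only frequencies $|j|>k/2$. We set

$$u_k=\phi_+^\circ-\phi_-^\circ=\rho b_+^\circ-\rho^{-1}b_-^\circ\in L_k,\qquad g_k=a^\circ=\phi_+^\circ-\rho b_+^\circ\perp L_k .$$

By Parseval's identity, $\|b_\pm^\circ\|^2$ are Riemann sums for $(2\pi)^{-1}\int|B_\pm|^2$. Likewise $\|P_{4k}g_k\|^2$ is at least a Riemann sum for $(2\pi)^{-1}\int_{-4}^4|A|^2$. Together with (3.6), this proves the first three bounds in (3.2).

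Let $0\le t\le1$. Only terms with $l\ge1$ occur in $\phi_+^\circ(t)$, and only terms with $l\le0$ occur in $\phi_-^\circ(t)$. Consequently, for $m>0$,

$$(1-t)^m|\phi_+^\circ|\le\big(|y/k|^m|\phi_+|\big)^\circ,\qquad t^m|\phi_-^\circ|\le\big(|y/k|^m|\phi_-|\big)^\circ. \tag{3.7}$$

Since $|y|/k=\rho^2|y|/\gamma$, it follows from (3.4), (3.6) and (3.7) that

$$\|u_k\|_\theta\le C\|\phi_+^\circ\|+C\|t^{1/2}\phi_-^\circ\|\le C .$$

*Step 3: the remainder.* We have

$$R=(V-V(1))\phi_+^\circ-V\phi_-^\circ+\rho V(1)b_+^\circ .$$

By (1.1) and the bound $\int_t^1|\theta|\le\|\theta\|\sqrt{1-t}$, we have $E(x_1-x_t)^4\le C(1-t)^2$. Therefore, uniformly in $n$,

$$E(V(t)-V(1))^2\le C(1-t),\qquad EV(t)^2\le Ct^2 .$$

Now (3.7) gives $(ER(t)^2)^{1/2}\le C\rho F^\circ(t)$, where

$$F=(1+|y|/\gamma)(|a|+|b_+|+|b_-|).$$

By (3.4) and (3.6),

$$\|F^\circ\|\le C,\qquad\|F^\circ\|_1\le C\rho,\qquad\|F^\circ\|_\infty\le C\sqrt k .$$

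The first two bounds in (3.3) follow. For the third, split the integral at $t=\rho^2$. The two parts are at most $Ck\rho^2\rho^{2-2\alpha}$ and $C\rho^{2-2\alpha}$, and $k\rho^2=\gamma$. ∎

**Lemma 3.2** *For noninteger $\nu>-1/2$,*

$$|\langle\vartheta_\nu,g_k\rangle|\ge c\,k^{-\nu-1/2}(\log k)^{-\nu-2}.$$

**Proof** Extend $\vartheta_\nu$ periodically. Then

$$\langle\vartheta_\nu,f^\circ\rangle=(\pi k)^{-1/2}\int_{\mathbb R}\vartheta_\nu(-y/\pi k)f(y)\,dy .$$

For $f=\phi_+$ or $f=b_+$, (3.4) shows that the range $|y|\ge\pi k/2$ contributes less than any power of $1/k$. On the remaining range $|\vartheta_\nu(-y/\pi k)|\le C|y/k|^\nu$, and for $y>0$ the function equals $(y/\pi k)^\nu$. Also $\int|y|^\nu|b_+|\le C\gamma^{\nu+1/2}$, by (3.4) and the Cauchy–Schwarz inequality. Hence

$$\langle\vartheta_\nu,g_k\rangle=(\pi k)^{-\nu-1/2}\{I+O(\rho\gamma^{\nu+1/2})\},\qquad I=\int_0^\infty y^\nu\phi_+(y)\,dy. \tag{3.8}$$

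Let $m=\lfloor\nu\rfloor+1\ge0$. Insert

$$y^{\nu-m}=\frac1{\Gamma(m-\nu)}\int_0^\infty z^{m-\nu-1}e^{-zy}dz$$

into $I$. By Fubini's theorem and (3.5),

$$I=\frac{(-1)^m}{\Gamma(m-\nu)}\int_0^\infty z^{m-\nu-1}G^{(m)}(z)\,dz .$$

On $(0,1]$ we have $\tau\ge\pi/4$, so $G^{(j)}=O(\gamma^je^{-\pi\gamma/4})$ there. On $[1,\infty)$ we integrate by parts $m$ times. There are no boundary terms at infinity, since $G^{(j)}(z)=O(z^{-2-j})$. Thus

$$I=\frac1{\Gamma(-\nu)}\int_1^\infty z^{-\nu-1}G(z)\,dz+O(\gamma^me^{-\pi\gamma/4}).$$

The integrand is positive, and $G\ge c\gamma^{-2}$ on $[\gamma,2\gamma]$. Since $\nu$ is not an integer, $1/\Gamma(-\nu)\ne0$. So $|I|\ge c\gamma^{-\nu-2}$, and (3.8) completes the proof. ∎

**Lemma 3.3** *For every $\theta\in L^2$, we have $c\rho^2\le\lambda_k\le C\rho^2$.*

**Proof** The upper bound follows from (3.2). For the lower bound, let $p\in L_k$ and $\|p\|=1$. We may assume that $\int_0^1tp^2\le(\log k)/k$, since otherwise there is nothing to prove.

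Extend $p$ to an entire function. For $0<d<1/6$ put

$$\Phi(z)=\int_0^d|p(z-t)|^2dt .$$

The function $\log\Phi$ is subharmonic. Parseval's identity gives $\Phi(z)\le e^{2\pi k|\mathrm{Im}\,z|}$. For $z\in[-2d,0]$, periodicity gives $\Phi(z)\le\int_{1/2}^1p^2\le2(\log k)/k$.

Consider the disc $|z|<2d$ slit along $[-2d,0]$. Let $\kappa>0$ be the harmonic measure of the slit at the point $d$. It does not depend on $d$. The two-constants theorem (Ransford (1995), Section 4.3) gives

$$\int_0^dp^2=\Phi(d)\le\{2(\log k)/k\}^\kappa e^{4\pi kd}.$$

Take $d=\kappa(\log k)/(8\pi k)$. The right side then tends to zero, so $\int_0^1tp^2\ge d/2$ for large $k$. ∎

We shall use the moment bound

$$EM(p)^{2m}\le C_mn^{-m}\|p\|_\theta^{2m}. \tag{3.9}$$

It follows from the Burkholder–Davis–Gundy and Minkowski inequalities, because $EV(t)^m\le C_mw(t)^m$.

**Lemma 3.4** *Let $\theta\in L^2$ and $k=k_n\to\infty$. Put $D_n=|\langle\theta,g_k\rangle|+n^{-1/2}$. Then, for $0\le\alpha<1$,*

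$$\|\tilde\theta-\theta\|\succeq\frac{D_n}\rho,\qquad\|\tilde\theta-\theta\|_\infty\succeq\frac{D_n}{\rho^2},\qquad\int_0^1t^\alpha(\tilde\theta-\theta)^2dt\succeq\frac{D_n^2}{\gamma\rho^{2-2\alpha}}.$$

**Proof** Take $p=u_k$ in (2.2). Since $\tilde\theta\perp g_k$, we get

$$\langle\tilde\theta-\theta,R\rangle=M(u_k)+V(1)\langle\theta,g_k\rangle=:Z_n. \tag{3.10}$$

By (3.2) and Lemma 3.3, $c\le\|u_k\|_\theta\le C$. The variable $\sqrt nM(u_k)$ is a normalized sum of independent, identically distributed centered variables. Their variance is $\|u_k\|_\theta^2$, and their fourth moments are bounded by (3.9). So Lyapunov's central limit theorem applies. Also $V(1)\to w(1)>0$ in probability.

Every subsequence has a further subsequence along which $\|u_k\|_\theta$ converges and $\sqrt n\langle\theta,g_k\rangle$ has a limit in $[-\infty,\infty]$. If this limit is finite, $\sqrt nZ_n$ converges in law to a nondegenerate normal variable. If it is infinite, $Z_n/\langle\theta,g_k\rangle\to w(1)$ in probability. In both cases $D_n/|Z_n|$ is tight. Hence $|Z_n|\succeq D_n$.

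The three assertions now follow from (3.10), Hölder's inequality, (3.3) and Markov's inequality. ∎

**Proof of Theorem 3.1** Apply Theorem 2.1 with $h_n=hn^{-\beta}$. By Lemma 3.3, $r_n^2$ has the order $h^2n^{-2\beta-\varepsilon}\log n$. Hence $r_n\to0$, and $nr_n^2/k\to\infty$ because $\beta\le1/2-\varepsilon$. Finally $\|\theta^\perp\|=o(\sqrt{k/n})=o(r_n)$. ∎

**Proof of Theorem 3.4 and Corollary 3.1** The assertions about $\tilde\theta$ follow from Lemmas 3.2 and 3.4. By (2.3), if $\hat\theta\ne\tilde\theta$ then

$$\|\hat\theta-\theta\|_\infty\ge\|\hat\theta-\theta\|\ge k^q-\|\theta\|. \tag{3.11}$$

This gives the assertions about $\hat\theta$. Parts (i) and (ii) of the corollary are immediate. For (iii), use the first term of the $L^2$ bound when $k\le n^{1/(2\nu+1)}$, and the second term otherwise. ∎

**Proof of Theorem 3.2** *Sufficiency.* Let $\theta\in\Theta_\varepsilon$. Apply (2.4) with $\delta=1/2$ and $z=3\sqrt{k/n}$. By the Borel–Cantelli lemma, $\|\zeta\|_\theta\le6\sqrt{k/n}$ eventually, a.s. Each event $E_\delta$ with fixed $\delta$ also holds eventually. So (2.5) gives $\|\tilde\theta-P_k\theta-\zeta\|_\theta=o(\sqrt{k/n})$ a.s. By Lemma 3.3,

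$$\|\tilde\theta-\theta\|\le\|\zeta\|+o\big(k/\sqrt{n\log k}\big)\quad\text{a.s.} \tag{3.12}$$

Let $p_1,\dots,p_k$ be an orthonormal basis of $L_k$ which diagonalizes $\langle\cdot,\cdot\rangle_\theta$, and put $\mu_j=\|p_j\|_\theta^2$. Then $\|\zeta\|^2=\sum M(p_j)^2/\mu_j^2$. Since $\mu_j\ge\lambda_k$ and $\sum p_j^2=\sum_{j\le k}f_j^2\le2k$, Jensen's inequality gives

$$\sum_j\frac1{\mu_j}\le\sum_j\frac2{\mu_j+\lambda_k}\le2\sum_j\int_0^1\frac{p_j^2}{w+\lambda_k}\le Ck\log k .$$

By (3.9) and Minkowski's inequality, $E\|\zeta\|^{2m}\le C_m(k\log k/n)^m$. Taking $m$ large, we find that $\|\zeta\|\le k^{3/4}/\sqrt n$ eventually, a.s.

Thus (3.12) is $o(n^{\varepsilon-1/2}/\sqrt{\log n})$ a.s. For $\varepsilon\le1/2$ this tends to zero, so $\hat\theta=\tilde\theta$ eventually.

*Necessity.* Suppose that $v_nn^{\varepsilon-1/2}/\sqrt{\log n}\to\infty$ along a subsequence. In particular, $v_n\to\infty$ along it. The class $\Theta_\varepsilon$ is a Banach space under the norm

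$$\|\theta\|+\sup_nn^{(1-\varepsilon)/2}\|\theta-P_{[n^\varepsilon]}\theta\|.$$

Consider the continuous linear functionals $\Lambda_n\theta=v_n\rho^{-1}\langle\theta,g_k\rangle$. The polynomial $P_{4k}g_k$ has norm at most $Cn^{(1-\varepsilon)/2}$ in this space. By (3.2), $\Lambda_n(P_{4k}g_k)\ge cv_n/\rho$. Hence

$$\|\Lambda_n\|\ge cv_nn^{\varepsilon-1/2}/\sqrt{\log n}\to\infty$$

along the subsequence.

By the Banach–Steinhaus theorem, there is $\theta\in\Theta_\varepsilon$ with $|\Lambda_n\theta|\to\infty$ along a further subsequence. Lemma 3.4 and (3.11) show that $v_n\|\hat\theta-\theta\|\to\infty$ in probability along it.

Finally, if $1/2<\varepsilon<1$, choose $\nu$ with $1/(2\varepsilon)-1<\nu<0$. Then (3.1) and Corollary 3.1(i) give the last assertion. ∎

**Proof of Theorem 3.3** Let $\theta\in\Theta_\varepsilon$. By Theorem 3.2,

$$\|\hat\theta-P_k\theta\|_\infty\le\sqrt{2k}\,\|\hat\theta-P_k\theta\|=o(n^{(3\varepsilon-1)/2})\quad\text{a.s.}$$

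Also $\|\theta-P_m\theta\|=O(m^{-(1-\varepsilon)/(2\varepsilon)})$. Summing over dyadic blocks, and using $\varepsilon<1/2$, we get

$$\|\theta^\perp\|_\infty\le\sum_{j\ge0}\sqrt{2^{j+1}k}\,\|\theta-P_{2^jk}\theta\|=O(n^{\varepsilon-1/2}).$$

This proves sufficiency.

If $\beta>(1-3\varepsilon)/2$, choose a noninteger $\nu>1/(2\varepsilon)-1$ with $\beta+\varepsilon(1/2-\nu)>0$. Then $\vartheta_\nu\in\Theta_\varepsilon$ by (3.1). Theorem 3.4 gives $n^\beta\|\hat\theta-\vartheta_\nu\|_\infty\to\infty$ in probability. ∎

## IV. An estimator which avoids the loss

The inconsistency and the slow $L^2$ rates of Section III are not forced by a lack of information in the data. They disappear if one divides by the empirical information before projecting. Such a normalization is familiar from Aalen (1978), and a related one occurs in the kernel estimator of Kutoyants (1984).

Keep $x_0=0$ and the trigonometric system, and define

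$$\check\theta=\sum_{j=1}^kf_j\int_{1/n}^1f_j(t)\,\frac{\sum_ix^i_t\,dx^i_t}{nV(t)} .$$

**Proposition 4.1** *For $n\ge3$, $k\ge1$ and $\theta\in L^2$,*

$$E\|\check\theta-\theta\|^2\le C\Big(\|\theta-P_k\theta\|^2+\frac{k\log n}n\Big),$$

*where $C$ depends only on an upper bound for $\|\theta\|$.*

Thus $\check\theta$ is consistent for every $\theta\in L^2$ when $k\to\infty$ and $k\log n=o(n)$. With $k=[n^\varepsilon]$, its error on $\Theta_\varepsilon$ is $O_P(n^{-(1-\varepsilon)/2}\sqrt{\log n})$.

At $\vartheta_\nu$, the choice $k=[n^{1/(2\nu+2)}]$ gives the exponent $(2\nu+1)/(4\nu+4)$, up to a logarithm. For $\nu>0$ this exceeds the limit $\nu/(2\nu+1)$ in Corollary 3.1(iii). The large deviation barrier remains, however. In the setting of Theorem 3.1, the proposition shows that $\check\theta$ satisfies the hypothesis of Theorem 2.1(ii).

**Proof** By (1.1), $\check\theta$ is the sum of $P_k(\theta1_{[1/n,1]})$ and a centered stochastic integral. The variable $nV(t)/w(t)$ has the $\chi^2_n$ law. Hence the expected squared norm of the stochastic integral is

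$$\sum_{j\le k}\int_{1/n}^1\frac{f_j(t)^2}{(n-2)w(t)}\,dt\le\frac{Ck\log n}n .$$

The omitted interval is controlled by

$$\|\theta1_{[0,1/n]}\|\le\|\theta-P_k\theta\|+n^{-1/2}\|P_k\theta\|_\infty\le\|\theta-P_k\theta\|+\sqrt{2k/n}\,\|\theta\| .$$

The proposition follows. ∎

## Bibliography

Aalen, O., (1978), *Nonparametric inference for a family of counting processes*, Ann. Statist. 6, 701–726.

Bahadur, R.R., (1960), *On the asymptotic efficiency of tests and estimates*, Sankhyā 22, 229–252.

Birgé, L. and Massart, P., (1998), *Minimum contrast estimators on sieves: exponential bounds and rates of convergence*, Bernoulli 4, 329–375.

Comte, F. and Genon-Catalot, V., (2020), *Nonparametric drift estimation for i.i.d. paths of stochastic differential equations*, Ann. Statist. 48, 3336–3365.

Kallianpur, G. and Selukar, R.S., (1989), *Estimation of Hilbert space valued parameters by the method of sieves*, Technical Report 278, Center for Stochastic Processes, University of North Carolina.

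Koppelman, W. and Pincus, J.D., (1959), *Spectral representations for finite Hilbert transformations*, Math. Z. 71, 399–407.

Kutoyants, Yu.A., (1984), in *Statistics and control of stochastic processes*, Steklov Seminar.

Liptser, R.S. and Shiryayev, A.N., (1977), *Statistics of random processes I*, Springer-Verlag.

Muckenhoupt, B., (1969), *Mean convergence of Jacobi series*, Proc. Amer. Math. Soc. 23, 306–310.

Nguyen, H.T. and Pham, T.D., (1982), *Identification of nonstationary diffusion model by the method of sieves*, SIAM J. Control Optim. 20, 603–611.

Preissmann, E. and Lévêque, O., (2013), *On generalized weighted Hilbert matrices*, arXiv:1303.1085.

Ransford, T., (1995), *Potential theory in the complex plane*, Cambridge University Press.

Wong, W.H. and Shen, X., (1995), *Probability inequalities for likelihood ratios and convergence rates of sieve MLEs*, Ann. Statist. 23, 339–362.
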